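\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsthm,parskip}
\usepackage[top=1in,bottom=1in,left=1.25in,right=1.25in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\A}{\m{A}}
\newcommand{\B}{\m{B}}
\newcommand{\D}{\m{D}}
\newcommand{\G}{\m{G}}
\newcommand{\I}{\m{I}}
\newcommand{\W}{\m{W}}
\newcommand{\X}{\m{X}}
\newcommand{\Y}{\m{Y}}
\newcommand{\bOmega}{\boldsymbol\Omega}
\newcommand{\bPi}{\boldsymbol\Pi}
\newcommand{\bLambda}{\boldsymbol\Lambda}
\newcommand{\Ev}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\pdet}{\mathrm{pdet}}
\newcommand{\normP}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}_p}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
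\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}

\title{Optimal Matrix-Free Estimators for the Schatten $p$-norm,\\
from the Trace to the Spectral Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the number of matrix-vector products needed to estimate the
Schatten $p$-norm of an $n\times n$ positive semidefinite matrix depends on $p$.
For relative error $\varepsilon$ and constant failure probability, this number
is of order
\[
 \Big(1+\frac1{p\varepsilon}\Big)
 \min\Big\{p,\ \sqrt{p\ln n},\ \frac{\ln n}{\sqrt\varepsilon}\Big\},
\]
uniformly over all integers $p\ge1$ and all real $p\in[\ln n,\infty]$, whenever
this expression is at most $n^{1-\alpha}$ for a fixed $\alpha>0$. For
$p\varepsilon\le1$ we also obtain the optimal dependence on the failure
probability $\delta$ over a wide range. The upper bound uses a deflated
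Chebyshev Monte Carlo estimator, for which $O(\sqrt{\ln(2/\delta)}/(p\varepsilon))$
samples then suffice. The lower bound holds for every adaptive randomized
algorithm. It rests on an exact formula, in terms of Schur polynomials, for the
likelihood of adaptive products with a tilted Wishart matrix.
\end{abstract}

\section{Introduction}\label{sec:intro}
Let $\A\in\R^{n\times n}$ be symmetric positive semidefinite (SPSD), with
eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. For $p\ge1$ its Schatten $p$-norm is
\[
 \normP{\A}=\Big(\sum_{j=1}^n\lambda_j^p\Big)^{1/p}=\big(\tr(\A^p)\big)^{1/p}.
\]
It equals the trace at $p=1$ and the spectral norm $\lambda_1$ at $p=\infty$. In
optimal experimental design, these norms of a posterior covariance matrix
interpolate between average and worst-case uncertainty. There the matrix is
available only through products $\m v\mapsto\A\m v$, which dominate the cost. We
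ask how many of them are needed.

\begin{definition}
A random variable $V$ is an $(\varepsilon,\delta)$ estimator for $\normP{\A}$ if
$|V-\normP{\A}|\le\varepsilon\normP{\A}$ with probability at least $1-\delta$.
We write $Q=Q(n,p,\varepsilon,\delta)$ for the least $q$ such that some
randomized algorithm, making at most $q$ adaptively chosen products, returns an
$(\varepsilon,\delta)$ estimator for every SPSD $\A\in\R^{n\times n}$.
Arithmetic is exact, and any measurable computation between products is free.
\end{definition}

Throughout, $n\ge16$, $0<\varepsilon\le1/2$ and $0<\delta\le1/10$. We abbreviate
\begin{equation}\label{eq:notation}
 \ell=\ln\frac2\delta,\quad L=\ln n,\quad \eta=\min\{p\varepsilon,1\},\quad
 d=\min\Big\{p,\sqrt{pL},\frac L{\sqrt\varepsilon}\Big\},\quad
 \Phi=\frac{d\sqrt\ell}{\eta}.
\end{equation}

\textbf{Related work}.
Dudley, Saibaba and Alexanderian~\cite{DSA} proved that the $p$th root of the
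Gaussian trace estimator for $\A^p$ is an $(\varepsilon,\delta)$ estimator with
$8\ell/\varepsilon^2$ samples, each costing $\lceil p/2\rceil$ products. They
gave a similar theorem for a Chebyshev version, with a degree that depends on the
condition number. They asked whether the number of samples decreases with $p$,
and conjectured that degree $O(\sqrt p)$ is enough. Bounds without a condition
number appear in~\cite{Braverman} and, with access to the entries,
in~\cite{MNSUW}. Hutch++~\cite{Hutchpp} estimates the trace of an SPSD matrix
with $O(\sqrt\ell/\varepsilon+\ell)$ products. Chen and Hallman~\cite{CH} adapted
it to matrix functions by deflating a whole block Krylov space.

The earlier lower bounds closest to ours are of three kinds. The first concerns
the trace: see~\cite{Hutchpp,JPWZ,WZZ} for algorithms that are nonadaptive or
have bounded precision, and~\cite{MA} for a Wishart argument that gives order
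$1/\varepsilon$ for the root mean square error. The second reduces adaptive
algorithms to block Krylov methods~\cite{Chewi,BN,DEM}. For spectral sums it
yields a bound of the order of the degree $t$ of polynomial approximation, and the
general version in~\cite{DEM} needs $n$ of order at least $t^6$. The third is the
bound $\Omega(k\ln n/\sqrt{\mathrm{gap}})$ of Simchowitz, El Alaoui and
Recht~\cite{SER} for \emph{computing} a $k$-dimensional eigenspace; see
also~\cite{Zhang}. It multiplies a width by a depth, but it uses the fact that
the algorithm must output $k$ vectors. We need such a product for an algorithm
that outputs one number.

\textbf{Our approach and contributions}.
We consider failure probabilities in the range
\begin{equation}\label{eq:range}
 \ell\le 3\min\{p,L\}/\eta^2 .
\end{equation}
This range always contains $\delta=1/10$, and it contains $\delta=1/n$ when
$p\ge L$. Our main result is the following. \emph{Fix $\alpha\in(0,1)$. Let $p$ be
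an integer or $p\in[L,\infty]$, let $p\varepsilon\le1$ or $\delta=1/10$, and
assume~\eqref{eq:range} and $\Phi\le n^{1-\alpha}$. Then}
\begin{equation}\label{eq:main}
 c_\alpha\Phi\le Q\le C\,\Phi .
\end{equation}
Here and below, $c$ and $C$ are positive absolute constants and $c_\alpha>0$
depends only on $\alpha$. Their values may change from line to line.
Table~\ref{tab:regimes} lists the regimes. The result has three parts.
\begin{enumerate}
\item In Section~\ref{sec:samples} we show that, after Krylov deflation,
$30\sqrt\ell/\eta$ samples suffice in place of the $8\ell/\varepsilon^2$
of~\cite{DSA}. Unlike the count for Hutch++, this has no additive term $\ell$.
\item In Section~\ref{sec:degree} we show that degree $O(\sqrt{pL})$ suffices for
all real $p\ge L$, whatever the condition number, and deduce the upper bound. For
constant $\delta$, Hutch++ applied to the same polynomial gives the same order.
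\item In Section~\ref{sec:lower} we prove the lower bound, for all real $p\ge1$.
This is the principal contribution. We show that merely \emph{counting} the
multiplicity $k$ of an isolated eigenvalue takes order
$k\ln n/\sqrt{\mathrm{gap}}$ products.
\end{enumerate}

\begin{table}[!ht]
\centering
{\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|c|c|c|c|}\hline
 & integer $p\le L$ & $L\le p\le1/\varepsilon$
 & $1/\varepsilon\le p\le L/\varepsilon$ & $p\ge L/\varepsilon$\\\hline
Order of $Q$ & $1/\varepsilon$ & $\varepsilon^{-1}\sqrt{L/p}$ & $\sqrt{pL}$
 & $L/\sqrt\varepsilon$\\\hline
\end{tabular}}
\caption{The optimal number of products for $\delta=1/10$ and
$n^{\alpha-1}\le\varepsilon\le1/L$. The cost is lowest near $p=1/\varepsilon$,
where it is a factor $\sqrt L$ below that of the spectral norm.}
\label{tab:regimes}
\end{table}

\section{Background}\label{sec:background}
This section states the published results that we use. The symbol $\|\cdot\|$
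denotes the Euclidean or spectral norm.

\subsection{Gaussian matrices}
Let $\G$ be a real $i\times j$ standard Gaussian matrix and let $t>0$.
\begin{enumerate}
\item[(G1)] For fixed $\B$, we have $\|\B\G\|\le\|\B\|_F+\|\B\|(\sqrt j+t)$ except
with probability $e^{-t^2/2}$ \cite[Propositions 10.1 and 10.3]{HMT}.
\item[(G2)] If $i\le M$, $j=2M$, $M\ge4$ and $t\ge1$, then
$\|\G^\dagger\|\le4t/\sqrt M$ except with probability $t^{-M}$
\cite[Proposition 10.4]{HMT}.
\item[(G3)] Except with probability $2e^{-t^2/2}$, all unit vectors $\m x$ satisfy
$\big|\|\G\m x\|-\sqrt i\big|\le\sqrt j+t$ \cite[Theorem II.13]{DS}.
\item[(G4)] If $\m R$ is SPSD and $\m w_1,\dots,\m w_M$ are independent standard
Gaussian vectors, then except with probability $2e^{-t}$ \cite[Lemma 1]{LM},
\[
 \Big|\frac1M\sum_{j=1}^M\m w_j^T\m R\m w_j-\tr(\m R)\Big|
 \le2\|\m R\|_F\sqrt{t/M}+2\|\m R\|\,t/M .
\]
\end{enumerate}

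\subsection{Chebyshev polynomials and the Lanczos method}
The Chebyshev polynomial $T_m$ is bounded by $1$ on $[-1,1]$, and
$T_m(x)\ge\frac12(x+\sqrt{x^2-1})^m$ for $x\ge1$. Hence, for $p\ge1$,
\begin{equation}\label{eq:growth}
 T_m(x)\ge2^{m/\sqrt p-1}\qquad(x\ge1+1/p).
\end{equation}
For positive integers $s$ and $m$, some polynomial of degree at most $m$ is within
$2e^{-m^2/(2s)}$ of $x^s$ on $[-1,1]$; see~\cite{NR} and~\cite[Theorem 3.3]{SV}.
For $\zeta\in(0,1)$, the Lanczos method with a random start and
$O((L+\ell)/\sqrt\zeta)$ products returns a number in
$[(1-\zeta)\lambda_1,\lambda_1]$ with probability at least
$1-\delta/2$~\cite[Theorem 4.2]{KW}.

\subsection{Schur polynomials and the Grassmannian}
Let $\D$ be a Hermitian positive semidefinite matrix of order $\nu$, and let
$\Y\in\Cx^{\nu\times k}$ be uniformly distributed subject to $\Y^*\Y=\I$. For
integers $a\ge0$ put
\[
 F_{k,a}(\D)=\Ev\det(\I+\Y^*\D\Y)^a,\qquad F_{0,a}=1 .
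\]
We drop the index $a$ when it is fixed. Let $s_{k,a}$ be the Schur polynomial of
the partition with $k$ parts equal to $a$, evaluated at the eigenvalues of its
argument. Then $F_{k,a}(\D)=s_{k,a}(\I+\D)/s_{k,a}(\I)$. Indeed, the $a$th power
of the leading $k\times k$ minor is the highest weight matrix coefficient of the
representation with character $s_{k,a}$, and by Schur's lemma its average over
unitary conjugates is the normalized character.

Khare and Tao~\cite{KT}, using~\cite{LPP}, proved that a ratio
$s_\lambda/s_\kappa$ of Schur polynomials with $\kappa\subseteq\lambda$ is
nondecreasing in each positive variable. Therefore
\begin{equation}\label{eq:monotone}
 F_{k+1}(\D)/F_k(\D)\ \text{ is nondecreasing in each eigenvalue of }\D .
\end{equation}
For $a\ge1$ and $1\le k<\nu$, Kirillov's identity~\cite{Kirillov} reads
$s_{k,a}^2=s_{k+1,a}s_{k-1,a}+s_{k,a+1}s_{k,a-1}$. It is the Desnanot--Jacobi
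identity for the Jacobi--Trudi determinant. Weyl's formula
$s_{k,a}(\I)=\prod_{i\le k}\prod_{j\le\nu-k}\frac{a+i+j-1}{i+j-1}$ shows that, at
$\I$, the two terms on the right are in the ratio $k(\nu-k):a(a+\nu)$. Thus
\begin{equation}\label{eq:kirillov}
 \frac{F_{k+1,a}F_{k-1,a}}{F_{k,a}^2}
 =1-\frac{a(a+\nu)}{k(\nu-k)}\Big(\frac{F_{k,a+1}F_{k,a-1}}{F_{k,a}^2}-1\Big).
\end{equation}

The range of $\Y$ is a uniform point of the complex Grassmannian. Tangent vectors
there are matrices $\m H\in\Cx^{\nu\times k}$ with $\Y^*\m H=0$, with norm
$\|\m H\|_F$. The corresponding geodesic is
$\Y+t\m H-\frac{t^2}2\Y\m H^*\m H+O(t^3)$. The Ricci tensor of a compact
symmetric space is $-\frac12$ times the Killing form~\cite[Chapter 7]{Besse},
which here gives $\mathrm{Ric}(\m H,\m H)=2\nu\|\m H\|_F^2$. By the
Bakry--\'Emery criterion~\cite[Section 4.8]{BGL}, if $h$ is smooth and
$\mathrm{Hess}\,h\le K<2\nu$, then the probability measure with density
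proportional to $e^h$ satisfies, for all smooth $f$,
\begin{equation}\label{eq:poincare}
 \Var(f)\le\frac{\Ev\|\nabla f\|_F^2}{2\nu-K}.
\end{equation}

\section{A Deflated Chebyshev Monte Carlo Estimator and its Analysis}
\label{sec:upper}
We define the estimator in Section~\ref{sec:build}, bound the number of samples in
Section~\ref{sec:samples}, and choose the polynomial in Section~\ref{sec:degree}.
For finite $p$ we write $S=\tr(\A^p)$. We leave aside the trivial case $\A=0$.

\subsection{Building the estimator}\label{sec:build}
Call a polynomial $\phi$ \emph{admissible} if
\begin{equation}\label{eq:admissible}
 \phi(\lambda_j)\ge0\quad\text{and}\quad
 |\phi(\lambda_j)-\lambda_j^p|\le\frac{\eta S}{8n}\qquad(1\le j\le n).
\end{equation}
For integer $p$ one may take $\phi(x)=x^p$. For positive definite $\A$ and real
$p$, the squared Chebyshev approximation of~\cite{DSA} is admissible once its
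degree is large enough. The next definition is a polynomial version of the
Krylov-aware estimator of~\cite{CH}.

\begin{definition}
Let $\phi$ be admissible of degree at most $N$, let $\B=\phi(\A)$, and let
$m=\lceil\sqrt p\,(7+5\ell/M)\rceil$. Draw independent standard Gaussian
$\bOmega\in\R^{n\times2M}$ and $\m w_1,\dots,\m w_M\in\R^n$. Let $\bPi$ be the
orthogonal projector onto the range of $[\bOmega,\A\bOmega,\dots,\A^{N+m}\bOmega]$,
and set
\[
 \m R=(\I-\bPi)\B(\I-\bPi),\qquad
 V_{M,N}=\Big(\tr(\B\bPi)+\frac1M\sum_{j=1}^M\m w_j^T\m R\m w_j\Big)^{1/p}.
\]
\end{definition}

The blocks $\A^i\bOmega$ with $i\le2N+m$ determine $\B\bPi$, and each sample costs
$N$ further products. The total number of products is therefore at most
\begin{equation}\label{eq:cost}
 M(5N+2m)=O\big(M(N+\sqrt p)+\ell\sqrt p\big).
\end{equation}

\subsection{Number of samples for an $(\varepsilon,\delta)$ estimator}
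\label{sec:samples}
We first bound what remains after deflation. The argument combines the block
splitting of~\cite{HMT} with Chebyshev amplification as in~\cite{MM}. The extra
depth $m$ compensates for an unlucky starting block, so $M$ may be much smaller
than $\ell$.

\begin{proposition}[Residual]\label{prop:residual}
If $M\ge4$, then $\|\m R\|\le5S/M$ with probability at least $1-\delta/2$.
\end{proposition}
\begin{proof}
If $2M\ge n$ then $\m R=0$ almost surely, so assume $2M<n$. Put $\sigma=S/M$ and
$\theta=\sigma^{1/p}$. By~\eqref{eq:admissible},
$\phi(\lambda_j)\le\lambda_j^p+\sigma$ and $\tr(\B)\le2S$. Work in an eigenbasis of
$\A$. Let the index $1$ refer to the eigenvalues above $\theta$, of which there
are fewer than $M$, and the index $2$ to the others. Thus
$\A=\bLambda_1\oplus\bLambda_2$, $\|\B_2\|\le2\sigma$ and
$\|\B_2\|_F^2\le4M\sigma^2$. We may assume that the first block is nonempty. By
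(G1) and (G2), except with probability $2e^{-2\ell}\le\delta/2$,
\[
 \|\B_2\bOmega_2\|\le2\sigma\big(\sqrt M+\sqrt{2M}+2\sqrt\ell\big)
 \le10\sigma\sqrt M e^{\ell/M},\qquad
 \|\bOmega_1^\dagger\|\le4e^{2\ell/M}/\sqrt M .
\]
Let $\m x$ be a unit vector with $\bPi\m x=0$. Then
$\bOmega^T\B\,T_m(\A/\theta)\m x=0$, so
\[
 \|\B_1T_m(\bLambda_1/\theta)\m x_1\|
 \le\|\bOmega_1^\dagger\|\,\|\B_2\bOmega_2\|\,\|T_m(\bLambda_2/\theta)\m x_2\|
 \le40e^{3\ell/M}\sigma .
\]
For $\lambda\ge(1+1/p)\theta$, inequality~\eqref{eq:growth} gives
$T_m(\lambda/\theta)\ge40e^{3\ell/M}$. Hence the component of $\B\m x$ on these
eigenvalues has norm at most $\sigma$. All other eigenvalues satisfy
$\phi(\lambda)\le(e+1)\sigma$. Therefore $\m x^T\B\m x\le(e+2)\sigma\le5\sigma$.
\end{proof}

\begin{theorem}[$(\varepsilon,\delta)$ estimator]\label{thm:samples}
For real $p\ge1$, the estimator $V_{M,N}$ is an $(\varepsilon,\delta)$ estimator
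for $\normP{\A}$ provided that
\[
 M\ge\frac{30\sqrt{\ln(2/\delta)}}{\min\{p\varepsilon,1\}} .
\]
\end{theorem}
\begin{proof}
On the event of Proposition~\ref{prop:residual},
$\|\m R\|_F^2\le\|\m R\|\tr(\B)\le10S^2/M$. Condition on $\bOmega$ and apply (G4)
with $t=2\ell$. Since $\tr(\B\bPi)+\tr(\m R)=\tr(\B)$ and
$|\tr(\B)-S|\le\eta S/8$, with overall probability at least $1-\delta$,
\[
 \frac{|V_{M,N}^p-S|}{S}\le\frac{2\sqrt{20\ell}}M+\frac{20\ell}{M^2}+\frac\eta8
 \le\frac\eta2 .
\]
It remains to note that $1+\eta/2\le(1+\varepsilon)^p$ and
$(1-\varepsilon)^p\le e^{-\eta}\le1-\eta/2$.
\end{proof}

\subsection{Polynomial degree and total cost}\label{sec:degree}
\begin{proposition}[Degree]\label{prop:degree}
For real $p\ge L$ there is a polynomial $\psi$ of degree at most $C\sqrt{pL}$ with
$|\psi(x)-x^p|\le n^{-3}$ on $[0,1]$.
\end{proposition}
\begin{proof}
Let $s=\lceil p\rceil$ and $J=\lceil e^7L\rceil$. On $(0,1]$ the binomial series
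gives $x^{p-s}=\sum_{j\ge0}b_j(1-x)^j$ with $0\le b_j\le1$. Let $u(x)$ be the sum
of its first $J$ terms. Then $0\le u\le J$ and, since $s-1\ge L/2$,
\[
 0\le x^p-x^su(x)\le x^{s-1}(1-x)^J\le x^{L/2}e^{-Jx}
 \le\Big(\frac L{2eJ}\Big)^{L/2}\le n^{-4}.
\]
To obtain $\psi$, replace $x^s$ in $x^su(x)$ by its approximation of degree
$\lceil\sqrt{2s\ln(2Jn^4)}\rceil$. This adds an error of at most $n^{-4}$. The
total degree is $O(\sqrt{pL}+L)=O(\sqrt{pL})$.
\end{proof}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $p$ be an integer or $p\in[L,\infty]$. If~\eqref{eq:range} holds, then
$Q\le C\Phi$.
\end{theorem}
\begin{proof}
Suppose first that $p\ge2L/\varepsilon$. Then
$\lambda_1\le\normP{\A}\le e^{\varepsilon/2}\lambda_1$, so the Lanczos estimate
with $\zeta=\varepsilon/2$ is an $(\varepsilon,\delta)$ estimator. Here
$\ell\le3L$, so it costs $O(L/\sqrt\varepsilon)=O(d)$ products.

Now let $p<2L/\varepsilon$. Then $\sqrt{p\min\{p,L\}}\le\sqrt2\,d$,
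and~\eqref{eq:range} gives $\ell\sqrt p\le\sqrt6\,\Phi$. By~\eqref{eq:cost} and
Theorem~\ref{thm:samples}, used with $\delta/2$, it is enough to find an
admissible polynomial of degree $O(d)$, with probability $1-\delta/2$ and with
$O(\Phi)$ products. For integer $p\le L$ take $x^p$.

Let $p\ge L$. If $\eta<16/n$, then $n\le16\Phi$ products reveal $\A$. Otherwise,
run the Lanczos method with $\zeta=L/(2p)$, at cost $O(d+\ell\sqrt p)$, and divide
its output by $1-\zeta$ to get $b$. With probability $1-\delta/2$ we have
$b\ge\lambda_1$ and $b^p\le e^{2\zeta p}\lambda_1^p\le nS$. Then
$\phi(x)=b^p(\psi(x/b)+n^{-3})$ satisfies
$0\le\phi(\lambda_j)-\lambda_j^p\le2S/n^2\le\eta S/(8n)$.
\end{proof}

\section{A Matching Lower Bound and its Analysis}\label{sec:lower}
An estimator for $\normP{\A}$ can tell apart two nearby multiplicities of an
isolated top eigenvalue. We show that this is expensive. Section~\ref{sec:lik}
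computes the likelihood of an algorithm's observations as a function of the
multiplicity $k$. Section~\ref{sec:convex} gives a condition under which this
function is nearly log-convex, so that the observations do not single out one
value of $k$. Section~\ref{sec:count} shows that violating the condition takes many
products, and Section~\ref{sec:reduce} returns to the Schatten norm.

\subsection{The likelihood of adaptive products}\label{sec:lik}
We work over $\Cx$, where a standard Gaussian has $\Ev|g|^2=1$. For integers
$a\ge0$ and $0\le k<n$, let $\mP_k=\mP_{k,a}$ be the law of $\W=\X\X^*$, where
$\X\in\Cx^{n\times(n-k)}$ has density proportional to
\[
 \det(\X^*\X)^a\,e^{-\|\X\|_F^2}.
\]
For $k=0$, $\X$ is the induced Ginibre matrix of~\cite{Fischmann}. The matrix $\W$
has nullity $k$, and the parameter $a$ pushes its other eigenvalues away from zero.

Consider a deterministic algorithm that makes $q$ adaptive products with $\W$. We
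may assume that its query vectors are orthonormal. We call the list of responses
its \emph{transcript}.

\begin{proposition}[Likelihood]\label{prop:lik}
The transcript can be encoded by numbers $x_t>0$ and vectors
$\m g_t\in\Cx^{n-t}$, $1\le t\le q$, and it determines a positive semidefinite
matrix $\D$ of order $\nu=n-q$. Neither map depends on $k$ or $a$. For $k<\nu$, its
density under $\mP_{k,a}$, relative to Lebesgue measure in the $x_t$ and standard
Gaussian measure in the $\m g_t$, is
\begin{equation}\label{eq:lik}
 Z_{k,a}=F_{k,a}(\D)\prod_{t=1}^q
 \frac{x_t^{\,n+a-k-t}e^{-x_t}\,(n-t)!}{(n-k-t)!\,(n+a-t)!}.
\end{equation}
\end{proposition}
\begin{proof}
For $a=0$ this is the Wishart conditioning argument of~\cite{BHSW}, used for
unequal ranks in~\cite{SW}. Choose an orthonormal basis beginning with the first
query. Multiply $\X$ on the right by a unitary matrix that turns its first row
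into $(\sqrt{x_1},0,\dots,0)$. This gives
\[
 \W=\begin{pmatrix}x_1&\sqrt{x_1}\,\m g_1^*\\
 \sqrt{x_1}\,\m g_1&\m g_1\m g_1^*+\X_1\X_1^*\end{pmatrix}.
\]
Here $x_1\sim\mathrm{Gamma}(n-k)$, both $\m g_1$ and
$\X_1\in\Cx^{(n-1)\times(n-k-1)}$ are standard Gaussian, and the three are
independent. The first response is equivalent to $(x_1,\m g_1)$, and later queries
amount to products with $\X_1\X_1^*$. Repeating the step, with bases chosen as
functions of the past, proves~\eqref{eq:lik} for $a=0$. It also shows that, in a
basis determined by the transcript,
\[
 \W=\m E\,(\W_{11}\oplus\m S)\,\m E^*,\qquad
 \m E=\begin{pmatrix}\I&0\\\m C&\I\end{pmatrix},\qquad
 \det\W_{11}=\prod_tx_t .
\]
The matrices $\W_{11}$ and $\m C$ are functions of the transcript, and
$\m S=\X_q\X_q^*$ with $\X_q\in\Cx^{\nu\times(\nu-k)}$ standard Gaussian and
independent of the transcript. Put $\D=\m C\m C^*$.

Write $\pdet$ for the product of the nonzero eigenvalues, and let $\Y$ be an
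orthonormal basis of $\ker\m S$. The lower right block of $\m E^{-1}\m E^{-*}$ is
$\I+\D$. Comparing coefficients of $u^k$ in
$\det(\W+u\I)=\det(\W_{11}\oplus\m S+u\m E^{-1}\m E^{-*})$ gives
\[
 \pdet(\W)=\det(\W_{11})\,\pdet(\m S)\,\det(\I+\Y^*\D\Y).
\]
The density of $\mP_{k,a}$ relative to $\mP_{k,0}$ is
$\pdet(\W)^a/\Ev\,\pdet(\W)^a$. Under $\mP_{k,0}$, the kernel of $\m S$ is uniform
and independent of its eigenvalues. Conditioning on the transcript therefore gives
\[
 \frac{Z_{k,a}}{Z_{k,0}}=F_{k,a}(\D)\,
 \frac{\Ev\,\pdet(\m S)^a}{\Ev\,\pdet(\W)^a}\prod_tx_t^a ,
\]
with expectations under $\mP_{k,0}$. By Gram--Schmidt, $\pdet(\W)$ is a product of
independent Gamma variables of shapes $k+1,\dots,n$, and $\pdet(\m S)$ is one with
shapes $k+1,\dots,\nu$. The quotient of expectations is thus
$\prod_{t\le q}(n-t)!/(n+a-t)!$.
\end{proof}

Because each $Z_{k,a}$ integrates to one, no algorithm can make $\D$ grow quickly.

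\begin{proposition}[Growth]\label{prop:growth}
If $k+1<\nu$, then under $\mP_k$,
\[
 \Ev\,\frac{F_{k+1}(\D)}{F_k(\D)}\le\Big(1+\frac{a+k+1}{\nu-k}\Big)^q .
\]
\end{proposition}
\begin{proof}
By~\eqref{eq:lik}, the left side equals $\int Z_{k+1,a}\prod_t x_t/(n-k-t)$. Since
$F_{k+1,a}\le F_{k+1,a+1}$, the same formula gives
$Z_{k+1,a}\prod_tx_t\le Z_{k+1,a+1}\prod_t(n+a+1-t)$. The integral is therefore at
most $\prod_t(n+a+1-t)/(n-k-t)$, and the largest factor is the one with $t=q$.
\end{proof}

\subsection{Approximate log-convexity in the multiplicity}\label{sec:convex}
Eigenvalues of $\D$ that stay below the threshold $\nu/a$ have little effect on the
second difference of $\ln F_k$. The next result shows this, and shows that each
remaining eigenvalue, however large, costs only about $2/k$.

\begin{proposition}[Log-convexity]\label{prop:convex}
Let $\D$ have eigenvalues $\theta_1\ge\dots\ge\theta_\nu\ge0$. Let
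$0\le r<k\le\min\{a,\nu/2\}$ be integers, $0<\tau<1$, and $z=(a+1)/(\nu-2r)$. If
\begin{equation}\label{eq:good}
 z\theta_{r+1}\le1-\tau\qquad\text{and}\qquad z\sum_{i>r}\theta_i\le\omega,
\end{equation}
then
\[
 \frac{F_{k+1}(\D)F_{k-1}(\D)}{F_k(\D)^2}\ge
 \frac{(k-r)(\nu-k-r)}{k(\nu-k)}
 \Big(1-\frac{16\,\omega}{\tau^3\min\{a,\nu-2r\}}\Big).
\]
\end{proposition}
\begin{proof}
We may assume that the last factor is positive. We use induction on $r$.

\paragraph{The case $r=0$.}
On the Grassmannian let $f=\ln\det\G$, where $\G=\I+\Y^*\D\Y$. Along the geodesic
in direction $\m H$, at $t=0$,
\[
 \G'=\m H^*\D\Y+\Y^*\D\m H,\qquad
 \G''=2\m H^*\D\m H-\m H^*\m H(\G-\I)-(\G-\I)\m H^*\m H .
\]
Since $\G\succeq\I$, we obtain
\[
 f''=\tr(\G^{-1}\G'')-\tr\big((\G^{-1}\G')^2\big)\le2\theta_1\|\m H\|_F^2 .
\]
Also $f'=2\,\mathrm{Re}\,\tr(\G^{-1}\Y^*\D\m H)$. As $(x-1)/x^2\le\ln x$ for
$x\ge1$, it follows that
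\[
 \|\nabla f\|_F^2\le4\|\D\Y\G^{-1}\|_F^2
 \le4\theta_1\tr\big(\G^{-2}(\G-\I)\big)\le4\theta_1f .
\]
Let $\Psi(s)=\ln\Ev e^{sf}$. Then $\Psi'(s)$ and $\Psi''(s)$ are the mean and
variance of $f$ under the density proportional to $e^{sf}$. For $0\le s\le a+1$ we
have $\nu-s\theta_1\ge\tau\nu$, and~\eqref{eq:poincare} gives
\[
 \Psi''(s)\le\frac{2\theta_1}{\nu-s\theta_1}\,\Psi'(s).
\]
Hence $(\nu-s\theta_1)^2\Psi'(s)$ is nonincreasing, so
$\Psi'(s)\le\Psi'(0)/\tau^2$. Moreover
$\Psi'(0)\le\Ev\,\tr(\Y^*\D\Y)=k\,\tr(\D)/\nu\le k\omega/a$ and
$\theta_1\le\nu/a$. Thus $\Psi''\le v:=2k\omega/(a^2\tau^3)$ on $[0,a+1]$. Our
assumptions give $v\le k/(8a)\le1$. Therefore
\[
 F_{k,a+1}F_{k,a-1}/F_{k,a}^2=e^{\Psi(a+1)+\Psi(a-1)-2\Psi(a)}\le e^v\le1+2v .
\]
By~\eqref{eq:kirillov} and $\nu-k\ge\nu/2$, the ratio in the statement is at least
$1-8\omega\tau^{-3}(1/a+1/\nu)$, which is enough.

\paragraph{Removing one large eigenvalue.}
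Let $r\ge1$, let $\m e$ be a unit eigenvector for $\theta_1$, and put
$\m M=\I+\D$. Take a uniform subspace of dimension $j\in\{k-1,k,k+1\}$; note that
$1\le j\le\nu-1$. The normalized projection of $\m e$ onto it is
$\m y=\sqrt t\,\m e+\sqrt{1-t}\,\m u$. Here $t\sim\mathrm{Beta}(j,\nu-j)$, and
$\m u$ is an independent uniform unit vector in $\m e^\perp$. Given $(t,\m u)$,
unitary invariance shows that the orthogonal complement of $\m y$ in the subspace
is a uniform $(j-1)$-dimensional subspace of $\{\m e,\m u\}^\perp$.

Define $\D'$ on $\{\m e,\m u\}^\perp$, a space of dimension $\nu-2$, by
\[
 \m x^*(\I+\D')\m x=\m x^*\m M\m x-\frac{|\m y^*\m M\m x|^2}{\m y^*\m M\m y}
 =\min_{\xi\in\Cx}\,(\m x+\xi\m y)^*\m M(\m x+\xi\m y).
\]
The minimum lies between $\|\m x\|^2$ and $\m x^*\m M\m x$. So $\D'\succeq0$, and
its $i$th largest eigenvalue is at most $\theta_{i+1}$. The Schur complement
formula for determinants gives
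\[
 \mathrm B(j,\nu-j)\,F_j(\D)=\int_0^1t^{j-1}(1-t)^{\nu-j-1}\,
 \Ev_{\m u}\big[(\m y^*\m M\m y)^aF_{j-1}(\D')\big]\,dt ,
\]
where $\mathrm B$ is the Beta function, and $\m y$ and $\D'$ depend only on
$(t,\m u)$.

Each $\D'$ satisfies the hypotheses with $(k,\nu,r)$ replaced by
$(k-1,\nu-2,r-1)$, which leaves $\nu-2r$ unchanged. By induction,
$F_k(\D')F_{k-2}(\D')\ge\kappa F_{k-1}(\D')^2$, where $\kappa$ is the claimed bound
for these parameters. The Cauchy--Schwarz inequality for the integrals with
$j=k\pm1$ now yields
\[
 \frac{F_{k+1}(\D)F_{k-1}(\D)}{F_k(\D)^2}
 \ge\frac{\kappa\,\mathrm B(k,\nu-k)^2}
 {\mathrm B(k+1,\nu-k-1)\,\mathrm B(k-1,\nu-k+1)}
 =\kappa\,\frac{(k-1)(\nu-k-1)}{k(\nu-k)} .
\]
This is the claimed bound for $(k,\nu,r)$.
\end{proof}

\subsection{Number of products needed to count a multiplicity}\label{sec:count}
\begin{theorem}[Multiplicity]\label{thm:count}
There is an absolute constant $\tau_0>0$ with the following property. Let
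$0<\tau\le\tau_0$ and $\mu=\min\{a,n\}$. Let $k_0\ge0$ and $\Delta\ge1$ be integers
with $k_1:=k_0+2\Delta\le\tau^5\mu$. If
\begin{equation}\label{eq:budget}
 q\,\ln\Big(1+\frac{4a}n\Big)\le\frac{(k_0+1)\ln(1/\tau)}{800},
\end{equation}
then, for every test between $\mP_{k_0}$ and $\mP_{k_1}$ that uses $q$ adaptive
products, the two error probabilities sum to at least $0.49\,e^{-\Delta^2/40}$.
\end{theorem}
\begin{proof}
The sum of the errors is an average over the random seed, so we may assume that
the test is deterministic.

\paragraph{Parameters.}
Put
\[
 k=k_0+\Delta,\quad r=\Big\lfloor\frac{k_0}{100}\Big\rfloor,\quad
 \omega=(r+1)\ln\frac1\tau,\quad \beta=\frac{32\,\omega}{\tau^3\mu},\quad
 \nu=n-q,\quad z=\frac{a+1}{\nu-2r}.
\]
By~\eqref{eq:budget}, $q\ln(1+4a/n)\le\omega/8$. We also have
$\ln(1+4a/n)\ge\mu/n$ and $r+1\le k_1\le\tau^5\mu$. For small $\tau_0$ these facts
give
\[
 \omega\le\tau^4\mu/32,\qquad q\le\tau n,\qquad \beta\le\tau,\qquad
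 k\beta\le\omega/16 .
\]
In particular $\nu-2k_1\ge n/2$, so $\min\{a,\nu-2r\}\ge\mu/2$. Let $\mathcal E$ be
the event that the matrix $\D$ of Proposition~\ref{prop:lik}
satisfies~\eqref{eq:good}.

\paragraph{Outside $\mathcal E$, the ratio $F_{k+1}/F_k$ is large.}
Suppose that~\eqref{eq:good} fails. We claim that there are numbers
$0\le\tilde\theta_i\le\theta_i$ such that, with $u_i=(1-\tau)z\tilde\theta_i$,
\[
 z\tilde\theta_i\le1-\tau,\qquad z\sum_i\tilde\theta_i\le\omega,\qquad
 \prod_i(1-u_i)^{-1}\ge e^{\omega/2}.
\]
If $z\theta_{r+1}>1-\tau$, take $z\tilde\theta_i=1-\tau$ for $i\le r+1$ and
$\tilde\theta_i=0$ otherwise. Then $1-u_i\le2\tau\le\sqrt\tau$ for $i\le r+1$. In
the other case, set $\tilde\theta_i=0$ for $i\le r$ and scale down the remaining
$\theta_i$ until $z\sum_i\tilde\theta_i=\omega$. Then $\sum_iu_i\ge\omega/2$. This
proves the claim.

Let $\tilde\D=\mathrm{diag}(\tilde\theta_i)$. Apply~\eqref{eq:monotone}, and then
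Proposition~\ref{prop:convex} with $r=0$ at the indices $1,\dots,k$. This gives
\[
 \frac{F_{k+1}(\D)}{F_k(\D)}\ge\frac{F_{k+1}(\tilde\D)}{F_k(\tilde\D)}
 \ge(1-\beta)^kF_1(\tilde\D)\ge e^{-\omega/8}F_1(\tilde\D).
\]
Let $h_j$ be the complete homogeneous symmetric polynomial of degree $j$. The
binomial theorem and the moments of the uniform distribution on the simplex give
\[
 F_1(\tilde\D)=\sum_{j=0}^ah_j(\tilde\theta)\prod_{i=0}^{j-1}\frac{a-i}{\nu+i}.
\]
Let $J=2\omega/\tau$, so that $\max\{1,2r\}\le J\le\tau\mu/6$. For $0\le i<J$,
\[
 \frac{a-i}{\nu+i}\ge z\Big(1-\frac{J+1}{a+1}\Big)\Big(1-\frac{J+2r}{\nu+J}\Big)
 \ge z\Big(1-\frac{6J}\mu\Big)\ge(1-\tau)z .
\]
Hence $F_1(\tilde\D)\ge\sum_{j\le J}h_j(u)$. The numbers $h_j(u)\prod_i(1-u_i)$ form
the law of a sum of independent geometric variables, whose mean is
$\sum_iu_i/(1-u_i)\le\omega/\tau=J/2$. By Markov's inequality,
$F_1(\tilde\D)\ge\frac12e^{\omega/2}$. So
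$F_{k+1}(\D)/F_k(\D)\ge\frac12e^{3\omega/8}$ outside $\mathcal E$.

\paragraph{The event $\mathcal E$ is likely.}
By Proposition~\ref{prop:growth}, the mean of this ratio under $\mP_k$ is at most
$(1+4a/n)^q\le e^{\omega/8}$. Therefore
$\mP_k(\mathcal E^c)\le2e^{-\omega/4}\le2\tau^{1/4}\le0.01$.

\paragraph{Comparing the likelihoods.}
Let $k_0<j<k_1$. Then $r/(\nu-j)\le r/j\le1/100$. On $\mathcal E$,
formula~\eqref{eq:lik} and Proposition~\ref{prop:convex} give
\[
 \frac{Z_{j+1}Z_{j-1}}{Z_j^2}=\frac{n-j-q}{n-j}\cdot\frac{F_{j+1}F_{j-1}}{F_j^2}
 \ge(1-2\tau)(0.99)^2(1-\tau)\ge e^{-1/40}.
\]
Raise this to the power $\Delta-|j-k|$ and multiply over $j$. The exponents sum to
$\Delta^2$, and the product telescopes to
$Z_{k_0}Z_{k_1}\ge e^{-\Delta^2/40}Z_k^2$. The sum of the errors of any test is at
least
\[
 \int\min\{Z_{k_0},Z_{k_1}\}\ge\frac12\Big(\int\sqrt{Z_{k_0}Z_{k_1}}\Big)^2
 \ge\frac12e^{-\Delta^2/40}\,\mP_k(\mathcal E)^2\ge0.49\,e^{-\Delta^2/40}.\qedhere
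\]
\end{proof}

\subsection{Number of products needed for the Schatten $p$-norm}\label{sec:reduce}
It remains to choose $a$ so that the nonzero eigenvalues of $\W$ are far enough
from zero.

\begin{proposition}[Gap]\label{prop:gap}
Let $\gamma\ge n^{-2}$. There are an integer $a$ and a number $\rho>0$ with
\[
 \mu=\min\{a,n\}\ge n\min\{\sqrt\gamma,1\},\qquad
 \ln(1+4a/n)\le C(\sqrt\gamma+\gamma),
\]
such that for every $k<n$, with $\mP_k$-probability at least $1-3e^{-\mu}$, all
nonzero eigenvalues of $\W$ lie in $[(1-e^{-\gamma})\rho,\rho]$.
\end{proposition}
\begin{proof}
Let $m=n+a$ and $\rho=(\sqrt m+3\sqrt n)^2$. By the form of the complex Wishart
density, $\X^*\X$ is Wishart of order $n-k$ with $m$ degrees of freedom. By
interlacing, it suffices to bound the eigenvalues of $\G^*\G$ for a standard
Gaussian $\G\in\Cx^{m\times n}$. Such a $\G$ is a real $m\times2n$ Gaussian matrix
times the isometry $2^{-1/2}\binom{\I}{\mathrm i\I}$. By (G3) with $t=\sqrt{2n}$,
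its singular values are within $3\sqrt n$ of $\sqrt m$, except with probability
$2e^{-n}$.

If $\gamma>1/1600$, take $a=\lceil144e^{2\gamma}n\rceil$. On the event above,
$1-\lambda_{\min}/\rho\le12\sqrt{n/m}\le e^{-\gamma}$.

If $\gamma\le1/1600$, take $a=\lceil40n\sqrt\gamma\rceil\le n$ and argue as
in~\cite{Edelman}. The ordered eigenvalues have density
$K_{n,a}^{-1}\prod_{i<j}(\lambda_i-\lambda_j)^2\prod_i\lambda_i^ae^{-\lambda_i}$,
where $K_{n,a}=\prod_{j=0}^{n-1}j!\,(j+a)!$. Since
$(\lambda_i-\lambda_{\min})^2\le\lambda_i^2$, the density of $\lambda_{\min}$ at $x$
is at most $x^aK_{n-1,a+2}/K_{n,a}$. Hence
\[
 \mP(\lambda_{\min}\le x)\le\frac{m!\;x^{a+1}}{(n-1)!\,((a+1)!)^2}
 \le\Big(\frac{e^2mx}{a^2}\Big)^{a+1}.
\]
So $\lambda_{\min}\ge a^2/(e^3m)$ except with probability $e^{-a}$. As
$\rho\le16m$ and $m\le2n$, this gives
$\lambda_{\min}/\rho\ge1600\gamma/(64e^3)\ge1-e^{-\gamma}$. In both cases $a$ has
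the stated size.
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha\in(0,1)$ and $p\in[1,\infty]$. Assume~\eqref{eq:range} and
$\Phi\le n^{1-\alpha}$. Then
\[
 Q\ge c_\alpha\,d\,\max\Big\{1,\frac{\sqrt\ell}{e^{3p\varepsilon}-1}\Big\}.
\]
In particular, $Q\ge c_\alpha\Phi$ if $p\varepsilon\le1$ or $\delta=1/10$.
\end{theorem}
\begin{proof}
At least one product is necessary, and the claimed bound is at most
$c_\alpha\Phi\le c_\alpha n$. So we may assume that $n$ is large in terms of
$\alpha$.

\paragraph{Choice of the ensembles.}
Work in complex dimension $n'=\lfloor n/2\rfloor$, with
\[
 \gamma=3\varepsilon+\frac Lp,\qquad \Delta=\lfloor\sqrt\ell\rfloor,\qquad
 k_0=\Big\lfloor\frac\Delta{e^{3p\varepsilon}-1}\Big\rfloor,\qquad
 \tau=n^{-\alpha/6}.
\]
For $p=\infty$ this means $\gamma=3\varepsilon$ and $k_0=0$. Up to absolute
constants, $\sqrt\gamma+\gamma$ equals
$\max\{\sqrt\varepsilon,\sqrt{L/p},L/p\}=L/d$. Together with $d\ge\min\{p,L\}$,
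this shows that $\min\{\sqrt\gamma,1\}\ge c\min\{p,L\}/d$. Using
$\Phi\le n^{1-\alpha}$ and then~\eqref{eq:range}, we get
\[
 n'\min\{\sqrt\gamma,1\}\ge c\,n^\alpha\min\{p,L\}\frac{\sqrt\ell}\eta
 \ge c\,n^\alpha\max\Big\{\ell,\frac{\sqrt\ell}\eta\Big\}.
\]
Take $a$, $\rho$ and $\mu$ from Proposition~\ref{prop:gap}. Since
$k_1=k_0+2\Delta\le3\sqrt\ell/\eta$, for large $n$ we have $\tau\le\tau_0$,
$k_1\le\tau^5\mu$ and $3e^{-\mu}\le\delta$.

\paragraph{Separation of the norms.}
Regard $\I-\W/\rho$ as a real symmetric operator on $\Cx^{n'}=\R^{2n'}$. Add a zero
row and column if $n$ is odd, and call the result $\A$. A product with $\A$ costs
one product with $\W$. Under $\mP_j$, with probability at least $1-\delta$, the
matrix $\A$ has the eigenvalue $1$ with multiplicity $2j$ and all its other
eigenvalues lie in $[0,e^{-\gamma}]$. For finite $p$ this gives
\[
 2j\le\tr(\A^p)\le2j+ne^{-p\gamma}=2j+e^{-3p\varepsilon}.
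\]
By the choice of $k_0$, we have
$e^{3p\varepsilon}(2k_0+e^{-3p\varepsilon})\le2k_0+2\Delta+1\le2k_1$. Let
$b=(2k_1)^{1/p}$. On these events, $\normP{\A}\le e^{-3\varepsilon}b$ under
$\mP_{k_0}$ and $\normP{\A}\ge b$ under $\mP_{k_1}$. The same holds for $p=\infty$
with $b=1$.

\paragraph{From an estimator to a test.}
Run an $(\varepsilon,\delta)$ estimator on $\A$, allowing it $Q$ products. Answer
$k_1$ exactly when it outputs a number that is at least $(1-\varepsilon)b$. Since
$(1+\varepsilon)e^{-3\varepsilon}<1-\varepsilon$, each error probability is at most
$2\delta$. For $\delta\le1/10$,
\[
 4\delta<0.49\,(\delta/2)^{1/40}\le0.49\,e^{-\Delta^2/40}.
\]
By Theorem~\ref{thm:count}, condition~\eqref{eq:budget} must fail for $q=Q$. Thus
\[
 Q>\frac{(k_0+1)\,\alpha L}{4800\ln(1+4a/n')}\ge c_\alpha(k_0+1)\,d .
\]
Finally, $k_0+1\ge\max\{1,\Delta/(e^{3p\varepsilon}-1)\}$ and
$\Delta\ge\sqrt\ell/2$. The last assertion follows because
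$e^{3p\varepsilon}-1\le20p\varepsilon$ when $p\varepsilon\le1$, and $\Phi\le2d$ when
$p\varepsilon>1$ and $\delta=1/10$.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together prove~\eqref{eq:main}.

\begin{remark}
For $\delta=1/10$ the bound $Q\ge c_\alpha\min\{\Phi,n^{1-\alpha}\}$ holds for all
$n$, $p$ and $\varepsilon$. Indeed, $Q$ is nonincreasing in $\varepsilon$, while
$\Phi$ is continuous in $\varepsilon$ and is $O(L)$ at $\varepsilon=1/2$. If
$\Phi>n^{1-\alpha}$ and $n$ is large, increase $\varepsilon$ until equality holds.
\end{remark}

\section{Conclusion}
We have found, up to constant factors, the number of products needed to estimate
the Schatten $p$-norm as $p$ runs from $1$ to $\infty$. This answers both questions
of~\cite{DSA}. After deflation, the number of samples falls like $1/p$ until $p$
reaches $1/\varepsilon$. The conjectured degree $\sqrt p$ is sufficient up to a
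factor $\sqrt{\ln n}$ for $p\ge\ln n$, and for $\ln n\le p\le(\ln n)/\varepsilon$ no
algorithm can remove that factor from the total cost.

Three cases lie outside~\eqref{eq:main}. For non-integer $p<\ln n$,
Theorems~\ref{thm:samples} and~\ref{thm:lower} still hold, but the singularity of
$x^p$ at zero raises the degree and we do not claim that they match. We have not
determined the optimal dependence on $\delta$ when $p\varepsilon>1$ or
outside~\eqref{eq:range}. Finally, when $\Phi\ge n^{1-o(1)}$ and $\delta=1/10$, our
bounds give only $Q=n^{1-o(1)}$.

\end{document}
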